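\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\Wad}{\mathcal{W}_{\mathrm{ad}}}
\newcommand{\Gs}{\Gamma^{\ast}}
\newcommand{\Os}{\Omega^{\ast}}
\newcommand{\os}{\omega^{\ast}}
\newcommand{\dn}{\partial_{\nu}}
\newcommand{\nt}{\nabla_{\tau}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Lower bounds for least-squares shape functionals with Robin condition:
H\"older stability at analytic inclusions, quartic growth, and the role of multiple measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

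\begin{abstract}
This study concerns the recovery of an inclusion with a known constant Robin coefficient from Cauchy data of harmonic functions.
The usual least-squares functionals $J$ have compact shape Hessians at the exact shape, and the known stability estimates for general shapes are logarithmic.
Firstly, we show that $J$ nevertheless has a polynomial lower bound when the exact boundary is real analytic.
In every dimension, for a generic pair of inputs of which one is positive, an $H^1$-type distance $E$ to the exact shape satisfies $E\leqslant CJ^{\theta}$ for all competitors in a uniformly Lipschitz class.
In the unit disc, the three inputs $1,\cos t,\sin t$ serve for every analytic inclusion.
Both $C$ and $\theta$ depend on the exact shape.
Secondly, we show that $\theta$ cannot exceed $1/4$ and that this value is attained.
Lastly, planar examples show that the estimate can fail with one measurement, with a Dirichlet or Neumann condition in place of the Robin condition, and with an exact boundary that is only $\mathcal{C}^{\infty}$.
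\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a bounded domain $D\subset\mathbb{R}^d$, $d\geqslant2$, with smooth connected boundary $\Sigma$, which contains an unknown inclusion $\omega$ with boundary $\Gamma$.
A voltage $f$ applied on $\Sigma$ produces in $\Omega=D\setminus\overline{\omega}$ a potential $u$, called the \emph{state}, which solves
\begin{equation}\label{eq:state}
-\Delta u=0\quad\text{in }\Omega,\qquad u=f\quad\text{on }\Sigma,\qquad \dn u+\alpha u=0\quad\text{on }\Gamma.
\end{equation}
Here $\nu$ is the outward unit normal of $\Omega$, and $\alpha>0$ is a known constant.
The measured current is $\Lambda_\omega f:=\dn u|_\Sigma$.

\begin{problem}\label{prob}
Given inputs $f_1,\dots,f_M\in\mathcal{C}^\infty(\Sigma)$ and the currents $g_i=\Lambda_{\os}f_i$, find the exact inclusion $\os$.
\end{problem}

Cakoni and Kress \cite{CK07} showed that one measurement need not determine a Robin boundary.
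Bacchelli \cite{Bac09} proved that two independent measurements, one of them positive, do determine it; see also Pagani and Pierotti \cite{PP09}.
Sincich \cite{Sin10} made this quantitative.
For boundaries bounded in $\mathcal{C}^{1,\gamma}$, and even with unknown impedance, a data error $\eps$ gives a shape error of at most $C|\log\eps|^{-\eta}$.
To our knowledge this is the best available rate for general Robin shapes.
For Dirichlet and Neumann cavities, Di Cristo and Rondi \cite{DR03}, following Mandache \cite{Man01}, showed that logarithmic rates are optimal.
Better rates are known in related problems under much stronger restrictions on the unknowns, such as analyticity \cite{BCY99,RSGK23} or finite dimension \cite{HM19}.

Afraites and Rabago \cite{AR24} treat Problem \ref{prob} by minimizing a least-squares functional $J$ over shapes with a cone property.
They show that the shape Hessian at $\os$ is compact.
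A perturbation of size $t$ therefore cannot be expected to obey $t\leqslant C\sqrt{J}$ uniformly in its direction.
Yet in their computations several measurements recover three non-convex analytic curves accurately, with no perimeter penalty, while an L-shaped inclusion is recovered less well.
This raises the question of how flat $J$ really is at its minimum.

We prove that, at an analytic inclusion and for suitable inputs, $J$ is bounded below by a power of the distance to that inclusion (Theorem \ref{thm:main}).
Two generic inputs, one of them positive, suffice in every dimension.
Only the exact shape has to be analytic; the competitors are merely uniformly Lipschitz.
The best possible power is four, and it is attained (Proposition \ref{prop:quarter}).
In those cases $t\leqslant CJ^{1/4}$ holds uniformly in the direction, with $t$ measured in $H^1$.

The mechanism is an effect that appears in \cite{AR24} as an obstacle to the existence of minimizers: wrinkles on a Robin boundary increase its effective coefficient \cite{DD97}.
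A wrinkle of amplitude $s$ and high frequency $m$ is almost invisible to the linearized problem, but it adds area of order $s^2m^2$.
With one measurement, the extra absorption can be offset by displacing the boundary.
We show that with two it cannot, so that the data act as a perimeter penalty.

We now fix the admissible shapes. For given $\delta,r_0,L>0$, let
\[
\Wad:=\left\{\omega\subset D\ \left|\
\begin{aligned}
&\omega\neq\emptyset\text{ is open, }\operatorname{dist}(\omega,\Sigma)\geqslant\delta,\ D\setminus\overline{\omega}\text{ is connected,}\\
&\partial\omega\text{ is of Lipschitz class with constants }r_0,L
\end{aligned}\right.\right\}.
\]
The last condition is meant as in \cite[Def.~1.1]{ARRV09}, and amounts to a uniform cone property \cite[Sec.~2.4]{HP18}.
We assume $\os\in\Wad$, and write $\Gs=\partial\os$ and $\Os=D\setminus\overline{\os}$.
Except in subsection \ref{subsec:smooth}, $\Gs$ is real analytic.
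The notation $x\lesssim y$ means $x\leqslant Cy$, with $C$ independent of the competitor $\omega$.

\begin{remark}
Several of our tools are borrowed.
The quotient of two states is the device of \cite{Bac09,PP09,Sin10}.
The error functional $E$ below, and its use with the divergence theorem, come from relative entropy methods for interfaces; see \cite{FLS20}.
The adjoint states of Proposition \ref{prop:adjoint} play the part of a source condition \cite{BO04} or dual certificate \cite{CF14}.
Runge approximation was combined with a dimension count to produce generic inputs in \cite{AC22}.
\end{remark}

Section \ref{sec:form} states the main result, identifies the limits of minimizing sequences, and discusses the choice of inputs.
Section \ref{sec:stab} proves the lower bound.
Section \ref{sec:ex} contains the examples, and Section \ref{sec:concl} concludes.

\section{Shape optimization formulations and main result}\label{sec:form}

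\subsection{Tracking the Neumann and the Dirichlet data}

The two functionals of \cite{AR24}, summed over the measurements, are
\[
J_N(\omega)=\frac12\sum_{i=1}^M\|\Lambda_\omega f_i-g_i\|_{L^2(\Sigma)}^2,\qquad
J_D(\omega)=\frac12\sum_{i=1}^M\|\Lambda_\omega^{-1}g_i-f_i\|_{L^2(\Sigma)}^2.
\]
Let $b$ be the signed distance to $\Gs$, negative in $\os$.
Fix a smooth vector field $\xi$ on $\mathbb{R}^d$ that equals $\nabla b$ near $\Gs$.
With $n=-\nu$ the outward unit normal of $\omega$, we measure the shape error by
\[
E(\omega):=\Big(\int_\Gamma \big(b^2+|n-\xi|^2\big)\,ds\Big)^{1/2}.
\]
If $\Gamma$ is the normal graph over $\Gs$ of a function $h$ that is small in $\mathcal{C}^1$, then $E(\omega)$ is comparable to $\|h\|_{H^1(\Gs)}$.
We write $d_H$ for the Hausdorff distance.

Let $u_i$ be the state on $\Os$ with input $f_i$, and let $X_i:=\nt u_i$ be its tangential gradient on $\Gs$.
We use two assumptions.
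\begin{description}
\item[(A1)] $M\geqslant2$, $f_1>0$ on $\Sigma$, and $f_2/f_1$ is not constant.
\item[(A2)] The fields $X_1,\dots,X_M$ and their iterated Lie brackets span the tangent space of $\Gs$ at every point.
\end{description}
In the plane, (A2) says that the functions $u_i|_{\Gs}$ have no common critical point.

\begin{theorem}\label{thm:main}
Let $\os\in\Wad$ have real-analytic boundary, and assume {\rm(A1)} and {\rm(A2)}.
Then there are $C>0$ and $\theta\in(0,1/4]$ such that, for $J=J_N$ and for $J=J_D$,
\begin{equation}\label{eq:main}
E(\omega)+d_H(\Gamma,\Gs)^{(d+1)/2}\leqslant C\,J(\omega)^{\theta}\qquad\text{for all }\omega\in\Wad.
\end{equation}
The constants depend on $D$, $\alpha$, $\os$, the inputs, and $\Wad$.
\end{theorem}

The next result shows that the assumptions are mild.

\begin{proposition}\label{prop:inputs}
Let $\Gs$ be real analytic.
\begin{itemize}
\item[(i)] In every dimension, {\rm(A1)} and {\rm(A2)} hold with $M=2$ on an open dense subset of $\{(f_1,f_2)\in\mathcal{C}^\infty(\Sigma)^2: f_1>0\}$.
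\item[(ii)] If $D$ is the unit disc, they hold for $(f_1,f_2,f_3)=(1,\cos t,\sin t)$, whatever $\os$ is.
\end{itemize}
\end{proposition}

\begin{remark}
Suppose that the currents are known up to an error $\eta$ in $L^2(\Sigma)^M$.
Any $\omega\in\Wad$ that fits the noisy currents at least as well as $\os$ has $J_N(\omega)\leqslant2\eta^2$, and hence $E(\omega)\lesssim\eta^{2\theta}$.
Under the hypotheses of the theorem, least squares over $\Wad$ thus converges at a H\"older rate without a penalty term.
\end{remark}

\subsection{Convergence of minimizing sequences}

Put $a_\Omega(v,\psi)=\int_\Omega\nabla v\cdot\nabla\psi\,dx+\alpha\int_\Gamma v\psi\,ds$, and let $H^1_{\Sigma,0}(\Omega)$ consist of the $H^1$ functions that vanish on $\Sigma$.
The state $\tilde u_i$ of a competitor $\omega$ is defined by $\tilde u_i=f_i$ on $\Sigma$ and $a_\Omega(\tilde u_i,\psi)=0$ for all $\psi\in H^1_{\Sigma,0}(\Omega)$.
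The divergence theorem for the field $v^2x$ shows that $a_\Omega$ is coercive on $H^1_{\Sigma,0}(\Omega)$, uniformly in $\omega$.
Under (A1), the weak maximum principle gives
\begin{equation}\label{eq:max}
|\tilde u_2|\lesssim\tilde u_1\lesssim1\quad\text{in }\Omega,
\end{equation}
and Hopf's lemma gives $u_1>0$ on $\overline{\Os}$.
We set $w:=u_2/u_1$.

We recall three standard properties of uniformly Lipschitz sets.
\begin{description}
\item[(P1)] Every sequence in $\Wad$ has a subsequence $\omega_k$ that converges to a Lipschitz open set $\omega$ in the following sense: $\one_{\omega_k}\to\one_\omega$ in $L^1$, $d_H(\Gamma_k,\Gamma)\to0$, and compact subsets of $\omega$ and of $\overline{D}\setminus\overline{\omega}$ eventually lie in $\omega_k$ and in $\overline{D}\setminus\overline{\omega_k}$, respectively \cite[Thm.~2.4.10]{HP18}.
The limit $\Omega$ is connected, since distinct components of a Lipschitz set are at positive distance.
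\item[(P2)] There are uniformly bounded extension operators $H^1(\Omega)\to H^1(D)$ \cite{Che75}.
\item[(P3)] We have $|\Gamma|\lesssim1$, and $|\Gamma\cap B_r(x)|\gtrsim r^{d-1}$ for $x\in\Gamma$ and $r\leqslant\operatorname{diam}D$.
Moreover,
\[
\|v\|_{L^2(\Gamma)}^2\lesssim\|v\|_{L^2(D)}\|v\|_{H^1(D)},
\]
and each $\varphi\in H^1(\Gamma)$ is the trace of some $\zeta$ with $\|\zeta\|_{H^1(D)}\lesssim\|\varphi\|_{H^1(\Gamma)}$.
These facts follow by flattening $\Gamma$ in a bounded number of charts.
\end{description}
In particular, $E$ is bounded on $\Wad$.

To treat both functionals at once, we use the weaker misfit
\[
\eps(\omega):=\sum_{i=1}^M\|\Lambda_\omega f_i-g_i\|_{H^{-1}(\Sigma)}.
\]
Uniform coercivity and elliptic regularity in a fixed collar of $\Sigma$ show that $\Lambda_\omega:H^1(\Sigma)\to L^2(\Sigma)$ is uniformly bounded.
By symmetry, so is $\Lambda_\omega:L^2(\Sigma)\to H^{-1}(\Sigma)$.
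Since $\Lambda_\omega f_i-g_i=\Lambda_\omega(f_i-\Lambda_\omega^{-1}g_i)$, we obtain
\begin{equation}\label{eq:misfit}
\eps(\omega)^2\lesssim\min\{J_N(\omega),J_D(\omega)\}.
\end{equation}

The next proposition adapts the uniqueness argument of \cite{Bac09,PP09}.
A proof is needed because the limit shape is only Lipschitz, and its Robin coefficient may differ from $\alpha$.

\begin{proposition}\label{prop:conv}
Assume {\rm(A1)}. If $\omega_k\in\Wad$ and $\eps(\omega_k)\to0$, then $\omega_k\to\os$ in the sense of {\rm(P1)}.
\end{proposition}

\begin{proof}
Let $\omega$ be the limit of a subsequence. We must show that $\omega=\os$.
By (P2), we may assume that the extended states $\tilde u_{i,k}$, $i=1,2$, converge to functions $v_i$, weakly in $H^1(D)$ and strongly in $L^2(D)$.
The $v_i$ are harmonic in $\Omega$, have Cauchy data $(f_i,g_i)$, and satisfy \eqref{eq:max}.
For $\psi\in\mathcal{C}_c^\infty(D)$, the boundary terms cancel in the identity
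\[
a_{\Omega_k}(\tilde u_{2,k},\psi\tilde u_{1,k})-a_{\Omega_k}(\tilde u_{1,k},\psi\tilde u_{2,k})=0.
\]
Passing to the limit gives $\dv(\one_\Omega Z)=0$ in $D$, where $Z=v_1\nabla v_2-v_2\nabla v_1$.
In the same way, $\dv(\one_{\Os}Z^\ast)=0$ for $Z^\ast=u_1^2\nabla w$.

Let $G$ be the component of $\Omega\cap\Os$ adjacent to $\Sigma$.
By unique continuation, $v_i=u_i$ in $G$.
Every point of $\Os$ has a neighborhood in $\Os$ whose intersection with $\Omega$ is connected or empty.
On it, $\one_GZ^\ast$ equals either $\one_\Omega Z$ or zero.
Hence $\one_{\Os\setminus G}Z^\ast$ is divergence free in $\Os$, and it vanishes near $\Sigma$.
We test it with $w\,\eta(b/s)$, where $\eta$ is smooth, $\eta=0$ on $(-\infty,1]$, and $\eta=1$ on $[2,\infty)$.
The Robin condition gives $Z^\ast\cdot\nabla b=O(b)$, so the term containing $\eta'$ is $O(s)$.
Letting $s\to0$, we find
\[
\int_{\Os\setminus G}u_1^2|\nabla w|^2\,dx=0.
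\]
As $w$ is analytic and not constant, $\Os\setminus G$ is a null set.
The open set $\omega\cap\Os$ is therefore empty, so $\Os\subset\Omega$ and $G=\Os$.

Now put $O=\Omega\cap\os$.
The field $\one_OZ=\one_\Omega Z-\one_{\Os}Z^\ast$ is divergence free, square integrable, and compactly supported in $D$.
We may thus test it with $v_2/(v_1+s)\in H^1(\Omega)$, which gives
\[
\int_O\frac{|Z|^2}{(v_1+s)^2}\,dx=-\int_O\frac{s\,Z\cdot\nabla v_2}{(v_1+s)^2}\,dx.
\]
By \eqref{eq:max}, $|Z|\lesssim v_1(|\nabla v_1|+|\nabla v_2|)$.
The right side therefore tends to zero as $s\to0$, by dominated convergence, and so $Z=0$ in $O$.
If $O$ were not empty, the analytic field $Z$ would vanish throughout $\Omega$, contrary to (A1).
Hence $\Omega=\Os$.
\end{proof}

\subsection{Choice of the input data}

\begin{proof}[Proof of Proposition \ref{prop:inputs}]
(i) Let $S$ be the Hessian of $u_1|_{\Gs}$, and consider the condition
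\begin{equation}\label{eq:kalman}
\det(X_2,SX_2,\dots,S^{d-2}X_2)\neq0\quad\text{at every zero of }X_1.
\end{equation}
It is open in $(f_1,f_2)$.
It also forces $f_2/f_1$ to be non-constant, because $X_1$ has a zero.

We claim that \eqref{eq:kalman} implies (A2).
At a zero of $X_1$ we have $(\operatorname{ad}X_1)^jX_2=(-S)^jX_2$, so the brackets span there.
For analytic fields, the dimension of the span of all brackets is constant along their trajectories \cite{Nag66}.
The set where (A2) fails is thus compact and invariant under the flow of $X_1$.
If it were not empty, a maximum point of $u_1$ on it would be a zero of $X_1$. This proves the claim.

It remains to prove density.
The traces on $\Gs$ of the states with smooth inputs are dense in $\mathcal{C}^2(\Gs)$.
Indeed, let a distribution $T$ annihilate them.
Let $y$ be harmonic in $\Os$, with $y=0$ on $\Sigma$ and $\dn y+\alpha y=T$ on $\Gs$, in the sense of transposition \cite[Ch.~2]{LM72}.
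Green's formula gives $\dn y=0$ on $\Sigma$, so $y=0$ and $T=0$.

By compactness, there is then a finite-dimensional space $\mathcal{F}\subset\mathcal{C}^\infty(\Sigma)$ whose states realize every tangential $2$-jet at every point of $\Gs$.
Replace $f_i$ by $f_i+e_i$ with $e_i\in\mathcal{F}$.
In local frames, the map $(x,e_1,e_2)\mapsto(X_1,S,X_2)(x)$ is a submersion.
The triples that violate \eqref{eq:kalman} form an algebraic set of codimension at least $d$, hence a finite union of submanifolds of such codimension.
Since $\dim\Gs=d-1$, the preimage of this set projects onto a null subset of $\mathcal{F}^2$.
Thus \eqref{eq:kalman} holds for arbitrarily small $(e_1,e_2)$.

(ii) Only (A2) needs proof.
Suppose that $X_1$, $X_2$, $X_3$ vanish at $x_0\in\Gs$.
Then some nontrivial combination $v$ of $u_1,u_2,u_3$ vanishes to third order along $\Gs$ at $x_0$.
It extends harmonically across $\Gs$, by analytic boundary regularity \cite[Sec.~6.7]{Mor66}.
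The Robin condition forces its leading Taylor term at $x_0$ to be $cr^k\cos k\vartheta$, with $c\neq0$ and $\vartheta$ measured from the tangent.
Hence $k\geqslant3$.
There are therefore four short segments in $\Os$, issuing from $x_0$ in angular order, on which $v$ has alternating signs.

The function $v$ has no positive local maximum in $\Os$.
It has none on $\Gs$ either, since $\xi\cdot\nabla v=\alpha v$ there.
So every component of $\{v>0\}$ reaches $\Sigma\cap\{v>0\}$.
The latter set is connected, because $v|_\Sigma=c_0+c_1\cos t+c_2\sin t$.
Thus $\{v>0\}\cap\Os$ is connected, and likewise $\{v<0\}\cap\Os$.
Joining the first and third segments within their sign set gives a Jordan curve through $x_0$ that separates the second segment from the fourth.
This is a contradiction.
\end{proof}

\section{Second-order analysis and stability}\label{sec:stab}

\subsection{An expansion about the exact shape}\label{subsec:exp}

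This subsection uses neither (A1) nor (A2).
On $\Gs$, let $q=\alpha(\alpha+\Delta b)$, and define
\[
A_iV:=\dv_\tau(VX_i)+qu_iV,\qquad A_i^\ast\psi=qu_i\psi-X_i\cdot\nt\psi.
\]
The operator $A_i$ is the operator $\Upsilon(u_i)$ of \cite{AR24}, which gives the Robin datum of the shape derivative of $u_i$.
The operator $A_i^\ast$ is its formal adjoint.

Write $N_s=\{|b|<s\}$.
We choose $\sigma>0$ so small that $\overline{N_{4\sigma}}\subset D$ and the following hold on $N_{4\sigma}$: $b$ is smooth, $\xi=\nabla b$, $\sigma|\Delta b|\leqslant1$, and the $u_i$ extend harmonically \cite[Sec.~6.7]{Mor66}.
We call $\omega\in\Wad$ \emph{close} if $\{b\leqslant-\sigma\}\subset\omega$ and $\overline{\omega}\subset\{b<\sigma\}$.

Let $\omega$ be close, and put $Rv:=\alpha v-n\cdot\nabla v$ on $\Gamma$.
If $v\in\mathcal{C}^2(\overline{N_\sigma})$ satisfies the Robin condition $\xi\cdot\nabla v=\alpha v$ on $\Gs$, then $|Rv|\lesssim\|v\|_{\mathcal{C}^2}(|b|+|n-\xi|)$. Hence
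\begin{equation}\label{eq:R}
\|Rv\|_{L^2(\Gamma)}\lesssim\|v\|_{\mathcal{C}^2}\,E(\omega).
\end{equation}
The difference $z_i:=\tilde u_i-u_i\in H^1_{\Sigma,0}(\Omega)$ is harmonic and satisfies
\begin{equation}\label{eq:z}
a_\Omega(z_i,\psi)=-\int_\Gamma\psi\,Ru_i\,ds\quad\text{for all }\psi\in H^1_{\Sigma,0}(\Omega),
\qquad\|z_i\|_{H^1(\Omega)}\lesssim E(\omega).
\end{equation}
The bound follows by taking $\psi=z_i$ and using (P2), (P3), and \eqref{eq:R}.

\begin{lemma}\label{lem:exp}
For $\psi\in\mathcal{C}^2(\overline{N_\sigma})$, put $F_i\psi:=\dv\big(\psi(\alpha u_i\xi-\nabla u_i)\big)$.
Then $F_i\psi=A_i^\ast\psi$ on $\Gs$, and for every close $\omega$,
\[
\int_\Gamma\psi\,Ru_i\,ds=\frac\alpha2\int_\Gamma\psi u_i|n-\xi|^2\,ds+\int_\Gamma b\,(F_i\psi)\,\xi\cdot n\,ds
+O\big(\|\psi\|_{\mathcal{C}^2}\|b\|_{L^2(\Gamma)}^2\big).
\]
\end{lemma}

\begin{proof}
On $\Gs$, the field $\alpha u_i\xi-\nabla u_i$ equals $-X_i$, and its divergence equals $qu_i$.
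This gives the first claim.

Let $\iota=\one_\omega-\one_{\os}$, so that $\iota b=|\iota b|$.
For every $\mathcal{C}^1$ field $Y$ on $\overline{N_\sigma}$ with $Y\cdot\xi=0$ on $\Gs$, the divergence theorem gives
\begin{equation}\label{eq:div}
\int_\Gamma Y\cdot n\,ds=\int\iota\,\dv Y\,dx.
\end{equation}
We apply this three times.
With $Y=b^2\xi$, whose divergence is $b(2+b\Delta b)$, we get $\int|\iota b|\,dx\leqslant\|b\|_{L^2(\Gamma)}^2$.
With $Y=\psi(\alpha u_i\xi-\nabla u_i)$, and using $1-\xi\cdot n=\frac12|n-\xi|^2$, we get
\[
\int_\Gamma\psi\,Ru_i\,ds=\frac\alpha2\int_\Gamma\psi u_i|n-\xi|^2\,ds+\int\iota\,F_i\psi\,dx.
\]
With $Y=b\,(F_i\psi)\,\xi$, we get
\[
\int\iota\,F_i\psi\,dx=\int_\Gamma b\,(F_i\psi)\,\xi\cdot n\,ds-\int\iota\,b\,\dv\big((F_i\psi)\xi\big)\,dx.
\]
The three relations together prove the lemma.
\end{proof}

\subsection{Adjoint states with a positive weight}

The first term in Lemma \ref{lem:exp} measures the area added by wrinkles.
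The second is the linear effect of displacing the boundary.
We now construct test functions for which, after summation over $i$, the linear effect cancels and the first term has a positive weight.

\begin{proposition}\label{prop:adjoint}
Assume {\rm(A1)} and {\rm(A2)}. There are real-analytic functions $p_1,\dots,p_M$ on $\Gs$ such that
\begin{equation}\label{eq:cert}
\sum_{i=1}^MA_i^\ast p_i=0\qquad\text{and}\qquad\sum_{i=1}^Mu_ip_i>0\qquad\text{on }\Gs.
\end{equation}
\end{proposition}

The proof is by duality from the following lemma.
It says that no displacement $V$ of the boundary imitates a change $\phi$ of the Robin coefficient in all measurements at once.
Functions are identified with distributions through the surface measure.

\begin{lemma}\label{lem:rigid}
Assume {\rm(A1)} and {\rm(A2)}.
Let $V$ be a distribution and $\phi$ a finite signed measure on $\Gs$, with $A_iV=u_i\phi$ for all $i$.
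Then $V=0$ and $\phi=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $V$ is a measure.}
The operator $A_i$ is differentiation along $X_i$ plus multiplication by a smooth function.
It generates a group $T_i(t)V=m_i(t,\cdot)\,V\circ\Phi_i^t$, where $\Phi_i^t$ is the flow of $X_i$ and $m_i$ is smooth.
This group acts on distributions and preserves measures.
Therefore
\[
T_i(t)V-V=\int_0^tT_i(s)(u_i\phi)\,ds
\]
is a measure, whose mass is locally bounded in $t$.
By telescoping, the same holds for $T(\bt)V-V$, where $T(\bt)=T_{i_1}(t_1)\cdots T_{i_{d-1}}(t_{d-1})$ and $\bt\in\mathbb{R}^{d-1}$.
Note that $T(\bt)V=m(\bt,\cdot)\,V\circ\Phi_{\bt}$, with $m$ smooth and $\Phi_{\bt}=\Phi_{i_{d-1}}^{t_{d-1}}\circ\cdots\circ\Phi_{i_1}^{t_1}$.

Fix $x_0\in\Gs$.
By (A2), the indices can be chosen so that $\bt\mapsto\Phi_{\bt}(x_0)$ has invertible differential at some $\bt^0$.
This is the basic step in the Chow--Rashevskii theorem; see \cite{Kre74} or \cite[Sec.~3.2]{ABB20}.
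Let $\eta$ be a smooth function of integral one, supported near $\bt^0$.
The substitution $y=\Phi_{\bt}(x)$ shows that the operator $\int\eta(\bt)T(\bt)\,d\bt$ has a smooth kernel for $x$ near $x_0$.
Thus
\[
V=\int\eta(\bt)\,T(\bt)V\,d\bt-\int\eta(\bt)\big(T(\bt)V-V\big)\,d\bt
\]
is, near $x_0$, the sum of a smooth function and a measure.

\emph{Step 2: $|\nt w|^2V=0$.}
With $Z=u_1X_2-u_2X_1=u_1^2\nt w$, we have
\[
\dv_\tau(VZ)=u_1A_2V-u_2A_1V=0.
\]
So the measure $V$ is invariant under the flow of $Z$, and hence so is its total variation $|V|$.
Differentiating $\int w\,d|V|$ along this flow gives $\int u_1^2|\nt w|^2\,d|V|=0$.

\emph{Step 3: $V=0$.}
Suppose that $\gamma$ is smooth and $\gamma V=0$. Then
\[
0=A_i(\gamma V)=(X_i\gamma)V+\gamma u_i\phi.
\]
The first measure on the right is carried by $\{\gamma=0\}$, and the second by $\{\gamma\neq0\}$.
Hence $(X_i\gamma)V=0$.
Starting from $\gamma=|\nt w|^2$, we find by induction that all the functions $X_{i_1}\cdots X_{i_k}\gamma$ vanish on the support of $V$.
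By (A2), $\gamma$ vanishes there to infinite order.

If the support is not empty, analyticity makes $w$ equal to a constant $c$ on a component of $\Gs$.
By the Robin condition, $u_2-cu_1$ has zero Cauchy data there.
It then vanishes identically, contrary to (A1).
So $V=0$, and $\phi=0$ because $u_1>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:adjoint}]
Write $A=(A_1,\dots,A_M)^{\top}$ and $U=(u_1,\dots,u_M)^{\top}$.
An iterated commutator of the $A_i$ is a first-order operator, whose principal part is the corresponding bracket of the $X_i$.
By (A2) and compactness, there is a finite column $Q$ of such commutators, including the $A_i$ themselves, whose principal parts span every tangent space.
Each commutator is a linear combination of products of the $A_i$.
Hence $Q=BA$ for a matrix $B$ of differential operators with analytic coefficients.

The scalar operator $P=Q^\ast Q$ is self-adjoint, elliptic of order two, and has analytic coefficients.
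If $PV=0$, then $QV=0$, so $AV=0$, and $V=0$ by Lemma \ref{lem:rigid}.
Thus $P$ is invertible on smooth functions and on distributions.
By analytic elliptic regularity, $P^{-1}$ preserves analyticity.
So does the operator
\[
\Pi:=I-B^\ast QP^{-1}A^\ast,
\]
and $A^\ast\Pi=0$ because $A^\ast B^\ast=Q^\ast$.

It suffices to show that the functions $U\cdot\Pi p$, with $p:\Gs\to\mathbb{R}^M$ analytic, are dense in $\mathcal{C}(\Gs)$, for then one of them is positive.
Let a measure $\phi$ annihilate them.
Since analytic functions are dense in $\mathcal{C}^\infty(\Gs)$, we have $\Pi^\ast(U\phi)=0$. This means that
\[
U\phi=AV,\qquad\text{where }V:=P^{-1}Q^\ast B(U\phi).
\]
Lemma \ref{lem:rigid} gives $\phi=0$, and the Hahn--Banach theorem completes the proof.
\end{proof}

\subsection{Lower bound for the cost functionals}

We assume (A1) and (A2), and fix analytic $p_i$ satisfying \eqref{eq:cert}.
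By the Cauchy--Kovalevskaya theorem, each $p_i$ extends to a harmonic function near $\Gs$ with $\xi\cdot\nabla p_i=\alpha p_i$ on $\Gs$.
We decrease $\sigma$ so that these extensions exist on $N_{4\sigma}$, and so that $\sum_iu_ip_i$ has a positive lower bound there.

\begin{lemma}\label{lem:key}
There is $\mu\in(0,1]$ such that, for every close $\omega$, with $E=E(\omega)$ and $\eps=\eps(\omega)$,
\begin{equation}\label{eq:key}
E^2\lesssim\eps^\mu E^{1-\mu}+E\sum_i\|z_i\|_{L^2(\Gamma)}+\|b\|_{L^2(\Gamma)}^2.
\end{equation}
If the $p_i$ are states on $\Os$ with smooth inputs, we may take $\mu=1$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:exp} with $\psi=p_i$, and sum over $i$.
By \eqref{eq:cert}, $\sum_iF_ip_i=O(|b|)$. Hence
\[
E^2\lesssim\Big|\sum_i\int_\Gamma p_i\,Ru_i\,ds\Big|+\|b\|_{L^2(\Gamma)}^2.
\]
Let $\chi\in\mathcal{C}_c^\infty(N_{3\sigma})$ equal one on $N_{2\sigma}$.
Taking $\psi=\chi p_i$ in \eqref{eq:z} and integrating by parts, we get
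\[
\int_\Gamma p_i\,Ru_i\,ds=\ell_i-\int_\Gamma z_i\,Rp_i\,ds,\qquad\ell_i:=\int_\Omega z_i\,\Delta(\chi p_i)\,dx.
\]
In view of \eqref{eq:R}, it remains to prove that $|\ell_i|\lesssim\eps^\mu E^{1-\mu}$.

The integrand of $\ell_i$ is supported in $K=\{2\sigma\leqslant b\leqslant3\sigma\}$.
This is a compact subset of the fixed connected domain $\Omega_\sigma=D\cap\{b>\sigma\}\subset\Omega$.
We use interior stability for the Cauchy problem \cite[Thm.~1.7]{ARRV09}.
It provides $\mu'\in(0,1)$ such that every harmonic $z\in H^1(\Omega_\sigma)$ vanishing on $\Sigma$ satisfies
\[
\|z\|_{L^2(K)}\lesssim\|\dn z\|_{H^{-1/2}(\Sigma)}^{\mu'}\big(\|z\|_{L^2(\Omega_\sigma)}+\|\dn z\|_{H^{-1/2}(\Sigma)}\big)^{1-\mu'}.
\]
By \eqref{eq:z} and regularity near $\Sigma$, we have $\|\dn z_i\|_{L^2(\Sigma)}\lesssim E$.
Interpolation then gives $\|\dn z_i\|_{H^{-1/2}(\Sigma)}\lesssim(\eps E)^{1/2}$.
The required bound follows with $\mu=\mu'/2$.

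If $p_i$ is a state on $\Os$, Green's formula for $z_i$ and $(1-\chi)p_i$ gives $\ell_i=\int_\Sigma p_i\,\dn z_i\,ds$, and so $|\ell_i|\lesssim\eps$.
\end{proof}

The next lemma shows that the last two terms of \eqref{eq:key} are negligible whenever the misfit is small compared with $E$.

\begin{lemma}\label{lem:small}
Let $\omega_k\in\Wad$ satisfy $E_k:=E(\omega_k)>0$ and $\eps(\omega_k)/E_k\to0$.
Then $\omega_k$ is close for large $k$, and
\[
\sum_i\|z_{i,k}\|_{L^2(\Gamma_k)}+\|b\|_{L^2(\Gamma_k)}=o(E_k).
\]
\end{lemma}

\begin{proof}
Since $E_k$ is bounded, $\eps(\omega_k)\to0$.
By Proposition \ref{prop:conv}, $\omega_k\to\os$, so $\omega_k$ is eventually close.
We may pass to subsequences freely.

We first observe that
\begin{equation}\label{eq:trace}
\zeta_k\rightharpoonup\zeta\text{ in }H^1(D)\ \text{ and }\ \zeta|_{\Gs}=0\quad\Longrightarrow\quad\|\zeta_k\|_{L^2(\Gamma_k)}\to0.
\end{equation}
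Indeed, $\zeta$ is an $H^1$ limit of functions $\zeta'$ that vanish near $\Gs$.
Applying (P3) to $\zeta_k-\zeta'$, and using Rellich's theorem, we get $\limsup_k\|\zeta_k\|_{L^2(\Gamma_k)}^2\lesssim\|\zeta-\zeta'\|_{L^2(D)}$.

By \eqref{eq:z} and (P2), the extensions of $z_{i,k}/E_k$ converge weakly in $H^1(D)$ along a subsequence.
The limit is harmonic in $\Os$.
It has zero Cauchy data on $\Sigma$, because $\eps(\omega_k)/E_k\to0$.
It therefore vanishes in $\Os$.
With \eqref{eq:trace}, this gives
\begin{equation}\label{eq:zsmall}
\|z_{i,k}\|_{L^2(\Gamma_k)}=o(E_k),\qquad a_{\Omega_k}(z_{i,k},\psi)=o(E_k)\quad\text{for each }\psi\in\mathcal{C}_c^\infty(N_\sigma).
\end{equation}
Every term on the right of \eqref{eq:key} now tends to zero, so $E_k\to0$.

The tangential gradient of $b$ on $\Gamma_k$ has length at most $|n-\xi|$.
Hence $\|b\|_{H^1(\Gamma_k)}\leqslant E_k$.
By (P3), $b/E_k$ is the trace on $\Gamma_k$ of a function $\zeta_k$ bounded in $H^1(D)$.
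We may assume that $\zeta_k\rightharpoonup\zeta$.
For $\psi\in\mathcal{C}_c^\infty(N_\sigma)$, equation \eqref{eq:z} and Lemma \ref{lem:exp} give
\[
-\frac{a_{\Omega_k}(z_{i,k},\psi)}{E_k}+O(E_k)
=\int_{\Gamma_k}\zeta_k(F_i\psi)\,\xi\cdot n\,ds
=\int_{\omega_k}\dv\big(\zeta_k(F_i\psi)\,\xi\big)\,dx.
\]
The left side tends to zero by \eqref{eq:zsmall}.
The right side tends to
\[
\int_{\os}\dv\big(\zeta(F_i\psi)\,\xi\big)\,dx=\int_{\Gs}\zeta\,A_i^\ast\psi\,ds.
\]
So $V=\zeta|_{\Gs}$ solves $A_iV=0$ for all $i$, and $V=0$ by Lemma \ref{lem:rigid}.
Now \eqref{eq:trace} yields $\|b\|_{L^2(\Gamma_k)}=o(E_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that $E^{1+\mu}\lesssim\eps^\mu$ on $\Wad$.
Otherwise there are $\omega_k\in\Wad$ with $E_k^{1+\mu}>k\,\eps(\omega_k)^\mu$.
Then $E_k>0$ and $(\eps(\omega_k)/E_k)^\mu<E_k/k\to0$, so Lemma \ref{lem:small} applies.
Inequality \eqref{eq:key} becomes
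\[
E_k^2\lesssim E_k^2/k+o(E_k^2),
\]
which is impossible.
By \eqref{eq:misfit}, we conclude that
\begin{equation}\label{eq:theta}
E(\omega)\lesssim J(\omega)^\theta,\qquad\theta=\frac{\mu}{2(1+\mu)}\leqslant\frac14.
\end{equation}

It remains to bound the Hausdorff distance.
By Proposition \ref{prop:conv}, $J$ has a positive lower bound on the shapes that are not close, so we may assume that $\omega$ is close.
Every normal segment through $\Gs$ of half-length $\sigma$ then meets $\Gamma$.
Hence $s:=d_H(\Gamma,\Gs)$ equals $\max_\Gamma|b|$.
On the ball of radius $s/2$ about a maximum point we have $|b|\geqslant s/2$.
By (P3), $E(\omega)^2\gtrsim s^{d+1}$, and \eqref{eq:main} follows.
\end{proof}

\section{Examples and limits of the estimate}\label{sec:ex}

In each example, the competitors lie in one class $\Wad$, provided that $\delta$ and $r_0$ are small enough and $L$ is large enough.
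Statements that \eqref{eq:main} fails refer to such a class.

\subsection{The best exponent}

\begin{proposition}\label{prop:quarter}
\begin{itemize}
\item[(i)] For every analytic $\os$ and any finite set of smooth inputs, there are inclusions $\omega_k$ of uniformly bounded curvature with $0<E(\omega_k)\to0$ and $J_N(\omega_k)+J_D(\omega_k)\lesssim E(\omega_k)^4$.
Hence \eqref{eq:main} fails for every $\theta>1/4$.
\item[(ii)] If $D$ is the unit ball, $\os$ is a concentric ball, and the inputs are $1,x_1,\dots,x_d$, then \eqref{eq:main} holds with $\theta=1/4$.
\item[(iii)] For every $\os$ with connected analytic boundary, there are a domain $D\supset\overline{\os}$ and two inputs for which \eqref{eq:main} holds with $\theta=1/4$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $\Gamma_k$ be the normal graph of $h_k=k^{-2}\sin(kx_1)$ over $\Gs$.
These functions are bounded in $\mathcal{C}^2$ and tend to zero in $\mathcal{C}^1$.
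By the Riemann--Lebesgue lemma, $k^2\|\nt h_k\|_{L^2}^2\to\frac12\int_{\Gs}|\nt x_1|^2\,ds>0$.
So $E(\omega_k)$ is comparable to $1/k$, whereas $|b|\leqslant k^{-2}$ on $\Gamma_k$.

Let $p$ be the state on $\Os$ with a smooth input $e$, where $\|e\|_{L^2(\Sigma)}=1$.
By elliptic regularity, $p$ extends across $\Gs$ with $\|p\|_{\mathcal{C}^3(\overline{N_\sigma})}\lesssim1$, uniformly in $e$.
Since $\Delta p=0$ in $\Os$, we have $|\Delta p|\lesssim k^{-2}$ in $\Omega_k$.
Green's formula gives
\[
\int_\Sigma e\,\dn z_{i,k}\,ds=\int_{\Gamma_k}p\,Ru_i\,ds+\int_{\Gamma_k}z_{i,k}\,Rp\,ds-\int_{\Omega_k}z_{i,k}\,\Delta p\,dx.
\]
Each term on the right is $O(k^{-2})$, by Lemma \ref{lem:exp}, \eqref{eq:R}, and \eqref{eq:z}.
Thus $J_N(\omega_k)\lesssim k^{-4}$.
The $\Omega_k$ are uniformly bi-Lipschitz to $\Os$, so the $\Lambda_{\omega_k}^{-1}$ are uniformly bounded on $L^2(\Sigma)$.
Hence $J_D(\omega_k)\lesssim J_N(\omega_k)$.

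(ii) Let $\rho$ be the radius of $\os$.
On $\Gs$ we have $u_1=c_0$ and $u_{1+j}=c_1x_j/\rho$.
The constants $c_0,c_1$ are nonzero, since otherwise a state would have zero Cauchy data.
So (A1) and (A2) hold.
With $\lambda=q\rho^2/(d-1)$, put
\[
p_1=(1-\lambda)c_0^{-2}u_1,\qquad p_{1+j}=\lambda c_1^{-2}u_{1+j}\quad(j=1,\dots,d).
\]
On $\Gs$ we find $\sum_iu_ip_i=1$ and $\sum_iX_i\cdot\nt p_i=\lambda(d-1)/\rho^2=q$.
These states therefore satisfy \eqref{eq:cert}.
Lemma \ref{lem:key} holds with $\mu=1$, and \eqref{eq:theta} gives $\theta=1/4$.

(iii) Start with a large ball $D$, a pair of inputs from Proposition \ref{prop:inputs}(i), and the harmonic extensions of $p_1,p_2$ to $N_{4\sigma}$.
Then replace $D$ by $\{b<\sigma\}$, and the inputs by the traces of $u_1,u_2$ on its boundary.
The states do not change, so (A1) and (A2) persist.
The $p_i$ are now states themselves, and again $\mu=1$.
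\end{proof}

\subsection{A single measurement and other boundary conditions}

Non-uniqueness with one measurement is known \cite{CK07}.
Part (i) below records that it occurs arbitrarily near the disc of Proposition \ref{prop:quarter}(ii).

\begin{proposition}\label{prop:fail}
Let $D$ be the unit disc and $\os$ the concentric disc of radius $\rho$.
\begin{itemize}
\item[(i)] For the single input $f_1=1$, there are inclusions $\omega\neq\os$ with $J_N(\omega)=J_D(\omega)=0$, whose radial functions are arbitrarily close to $\rho$ in the Lipschitz norm.
\item[(ii)] Replace the Robin condition in \eqref{eq:state} by $u=0$ or by $\dn u=0$.
For any finite set of smooth inputs, there are inclusions $\omega_m\to\os$ in $\mathcal{C}^1$ with $E(\omega_m)\gtrsim m^{-2}$ and $J_N(\omega_m)\lesssim\rho^{2m}$.
\end{itemize}
In both cases \eqref{eq:main} fails for $J_N$ and every $\theta>0$.
\end{proposition}

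\begin{proof}
(i) The state is $u(r)=c\,(1+\alpha\rho\log(r/\rho))$.
The function $\beta=\alpha u/u'$ satisfies $\beta(\rho)=1$ and $\beta'(\rho)>0$.
So $0<\beta<1$ for $r$ slightly less than $\rho$.
There, $u$ satisfies the Robin condition on a polar curve $r(t)$ exactly when $r/\sqrt{r^2+\dot r^2}=\beta(r)$, that is, when
\[
\dot r=\pm r\sqrt{\beta(r)^{-2}-1}.
\]
Choose $r(0)$ slightly less than $\rho$.
Solve the equation with the plus sign on $[0,\pi/m]$, where the integer $m$ is so large that $r$ stays below $\rho$.
The even $2\pi/m$-periodic extension bounds an inclusion whose state is $u$.
It tends to $\rho$ in the Lipschitz norm as $r(0)\to\rho$.

(ii) On the annulus $\rho\leqslant|\zeta|\leqslant1$ in $\mathbb{C}$, let
\[
\Psi_m(\zeta)=\zeta\exp\big(m^{-2}\rho^m(\zeta^{-m}-\zeta^m)\big).
\]
These maps preserve $\Sigma$ and tend to the identity in $\mathcal{C}^1$.
For large $m$, they map $\Os$ conformally onto a domain $D\setminus\overline{\omega_m}$.
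Since $|\Psi_m(\rho e^{it})|=\rho\exp(m^{-2}(1-\rho^{2m})\cos mt)$, we have $E(\omega_m)\gtrsim m^{-2}$.
Both boundary conditions are conformally invariant, so
\[
(\Lambda_{\omega_m}f)\circ\Psi_m=|\Psi_m'|^{-1}\Lambda_{\os}(f\circ\Psi_m)\quad\text{on }\Sigma.
\]
As $\Psi_m-\operatorname{id}=O(\rho^m)$ in $\mathcal{C}^2(\Sigma)$, this gives $\|\Lambda_{\omega_m}f_i-g_i\|_{L^2(\Sigma)}\lesssim\rho^m$.
\end{proof}

\subsection{Dependence on the regularity of the exact shape}\label{subsec:smooth}

We return to the Robin condition.
The following argument is a variant of the counting method of \cite{Man01,DR03}, with the Borsuk--Ulam theorem in place of metric entropy.

\begin{proposition}\label{prop:smooth}
Let $D$ be the unit disc, and fix any $M$ smooth inputs.
There is an $\os$ of class $\mathcal{C}^\infty$ for which \eqref{eq:main} fails for every $\theta>0$.
For each given $\theta>0$, there is also an analytic $\os$ for which \eqref{eq:main} fails with that exponent.
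Both statements hold for $J_N$ and for $J_D$.
\end{proposition}

\begin{proof}
Let $\mathcal{X}$ be the Banach space of real $2\pi$-periodic functions with norm $\sum_jW_{|j|}|\hat h(j)|$.
For the first claim we take $W_j=(1+j)e^{\sqrt j}$, so that $\mathcal{X}\subset\mathcal{C}^\infty$.
For the second we take $W_j=(1+j)e^{\theta j/M}$, so that $\mathcal{X}$ consists of analytic functions.
Let $\mathcal{B}$ be the open ball of radius $1/8$ about zero.
For $h\in\mathcal{B}$, put $\omega[h]=\{r<1/4+h(t)\}$ and $\mathcal{G}(h)=(\Lambda_{\omega[h]}f_i)_{i\leqslant M}$.
Pulling back to a fixed annulus shows that $\mathcal{G}:\mathcal{B}\to L^2(\Sigma)^M$ is continuous, and that $J_D\lesssim J_N$ in this family.

If $\os=\omega[h]$, then $\|h-h'\|_{L^2}\lesssim E(\omega[h'])$ for $h'\in\mathcal{B}$.
So if \eqref{eq:main} holds at $\omega[h]$, then $h$ lies, for some integer $K$, in the relatively closed set
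\[
\mathcal{S}_{K,\theta}=\big\{h\in\mathcal{B}:\|h-h'\|_{L^2}\leqslant K\|\mathcal{G}(h)-\mathcal{G}(h')\|^{2\theta}\text{ for all }h'\in\mathcal{B}\big\}.
\]
For the first claim it suffices to consider $\theta=1,\frac12,\frac13,\dots$, because $\mathcal{G}$ is bounded.
By Baire's theorem, both claims follow if these sets have empty interior.

The difference of two states with the same input is harmonic and uniformly bounded in $3/8<r<1$, and it vanishes on $\Sigma$.
The $j$th Fourier coefficient of its normal derivative is therefore $O(|j|(3/8)^{|j|})$ for $j\neq0$.
Hence the modes $|j|>N$ of $\mathcal{G}(h)-\mathcal{G}(h')$ have total norm $O(2^{-N})$.

Suppose that $\mathcal{S}_{K,\theta}$ contains the closed ball of radius $\eta>0$ about $h_0$.
The real trigonometric polynomials of degree at most $N'=M(N+1)$ form a space of dimension greater than $M(2N+1)$.
By the Borsuk--Ulam theorem, it contains some $v$ with $\|v\|_{\mathcal{X}}=\eta$ for which $\mathcal{G}(h_0+v)$ and $\mathcal{G}(h_0-v)$ have the same modes $|j|\leqslant N$.
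Then $\|v\|_{L^2}\lesssim4^{-\theta N}$, and so
\[
\eta\lesssim W_{N'}\sqrt{N'}\,\|v\|_{L^2}\lesssim W_{N'}\sqrt{N'}\,4^{-\theta N},
\]
with constants independent of $N$.
For either choice of weights, the right side tends to zero as $N\to\infty$.
This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

Compactness of the shape Hessian rules out quadratic growth of the least-squares functionals, but it does not rule out H\"older stability.
Under (A1) and (A2), the functionals have a polynomial lower bound at every analytic Robin inclusion, among all uniformly Lipschitz competitors.
Quartic growth is the best possible, and it occurs for non-convex shapes as well as for balls.
The examples show that one cannot dispense with the second measurement or the Robin condition, nor replace analyticity by smoothness.

The estimate is one-sided: it holds at a fixed exact shape, and its exponent cannot be uniform over all analytic inclusions.
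Our constant $C$ comes from compactness and is not explicit.
We do not know whether (A1) alone gives a H\"older estimate.
The theorem also leaves open the four sign-changing inputs $\sin t,\cos t,\sin2t,\cos2t$ used in the planar experiments of \cite{AR24}, although it applies once the constant input is added to them.

\end{document}
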